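# Truncated Policy Similarity: A Short Proof of the Policy Transfer Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy similarity metric (PSM) of Agarwal et al. (2021) controls the error of a policy that is copied between environments by nearest-neighbour matching. The original proof of this guarantee uses an induction on the horizon, two auxiliary lemmas and the dual linear program of the Wasserstein distance. We give a self-contained proof in a few lines. Once the nearest-neighbour distance is *truncated at one*, it satisfies a Bellman inequality for the transferred policy, and summing that inequality proves the theorem. The argument also lowers the constant from $\frac{1+\gamma}{1-\gamma}$ to $\frac{1}{1-\gamma}$, which we show is optimal for every discount factor $\gamma$.

## 1 Introduction

An agent in an unfamiliar environment can act by finding the most similar state it already knows and repeating what worked there. The risk is that mistakes compound. For example, one wrong turn may lead the agent into a trap that an optimal agent never enters, and in which every later action is also wrong (Table 1).

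The main theorem of Agarwal et al. (2021, Theorem 1) controls this risk when similarity is measured by PSM. It bounds the total discounted error of the transferred policy by a multiple of the distance from the *initial* state to its nearest neighbour. The difficulty is that PSM is defined along optimal trajectories, whereas the error accumulates along trajectories of the transferred policy. The original proof, the only published one we know, studies the $n$-step error. It splits this error into three terms, bounds one by a perturbation lemma, and bounds another by turning the induction hypothesis into a feasible solution of a dual transport program.

We work with the distance rather than the accumulated error. Specifically, we show that the truncated nearest-neighbour distance is a potential function for the transferred policy (Section 3). This yields a stronger form of the theorem (Theorem 1), whose complete proof (Appendix A) consists of a one-step inequality and a telescoping sum. A four-state example attains the stronger bound and shows why truncation is needed (Section 4).

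## 2 Preliminaries

Let $\mathcal M_{\mathcal X}$ and $\mathcal M_{\mathcal Y}$ be Markov decision processes (MDPs) with disjoint state spaces $\mathcal X$ and $\mathcal Y$, a common action space $\mathcal A$, and discount factor $\gamma\in[0,1)$. In either MDP, $P$ denotes the transition kernel, $\pi^*$ the optimal policy, and $P^\pi$ the state-to-state kernel of a policy $\pi$. Like Agarwal et al., we write sums over states and actions. On general spaces these are integrals, with the measurability needed to state the theorem, and the proof is unchanged.

The **total variation distance** between two distributions over actions is
$$
TV(\mu,\nu)=\tfrac12\sum_a|\mu(a)-\nu(a)|=\sum_a\big(\mu(a)-\nu(a)\big)^+ .
$$
For distributions $\mu,\nu$ over states, the **Wasserstein distance** $\mathcal W_1(d)(\mu,\nu)$ is the infimum of $\mathbb E[d(X',Y')]$ over all couplings of $X'\sim\mu$ and $Y'\sim\nu$.

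The **policy similarity metric** $d^*$ is nonnegative and satisfies, for $x\in\mathcal X$ and $y\in\mathcal Y$,
$$
d^*(x,y)=\mathrm{Dist}\big(\pi^*(x),\pi^*(y)\big)+\gamma\,\mathcal W_1(d^*)\big(P^{\pi^*}(\cdot\,|\,x),P^{\pi^*}(\cdot\,|\,y)\big). \tag{1}
$$
We allow $\mathrm{Dist}=TV$ or, more generally, any $\mathrm{Dist}\ge TV$. The original proof uses this inequality implicitly, and the theorem is false for arbitrary $\mathrm{Dist}$ (Section 4).

For each $y\in\mathcal Y$, fix a nearest neighbour $\tilde x_y\in\arg\min_{x\in\mathcal X}d^*(x,y)$, breaking ties arbitrarily. The **transferred policy** is $\tilde\pi(y)=\pi^*(\tilde x_y)$.

## 3 Truncated Policy Similarity

A standard way to bound a discounted sum of costs is to find a nonnegative potential whose discounted expected decrease pays for each step. The natural candidate here is $d^*(\tilde x_y,y)$. However, a single wrong action can raise this distance from $1$ to $1/(1-\gamma)$.

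Such large distances carry no useful information, since the error at each step is at most $1$. We therefore use the *truncated* distance
$$
g(y)=\min\{1,\ d^*(\tilde x_y,y)\}. \tag{2}
$$
Because $g$ takes values in $[0,1]$, switching from $\pi^*$ to $\tilde\pi$ raises its next-step expectation by at most the current $TV$ error. The first term of Equation 1 contains this error in full, while the switch costs only $\gamma$ times as much. The remaining fraction $1-\gamma$ gives the bound.

**Theorem 1** (Sharp bound on policy transfer). *Let $y\in\mathcal Y$, and let $(Y^t_y)_{t\ge0}$ be the Markov chain with kernel $P^{\tilde\pi}$ and $Y^0_y=y$. Then*
$$
\mathbb E\Big[\sum_{t\ge0}\gamma^t\,TV\big(\tilde\pi(Y^t_y),\pi^*(Y^t_y)\big)\Big]\ \le\ \frac{\min\{1,\ d^*(\tilde x_y,y)\}}{1-\gamma}.
$$

Appendix A gives the proof. The right-hand side is at most $\frac{1+\gamma}{1-\gamma}\,d^*(\tilde x_y,y)$, so Theorem 1 implies the theorem of Agarwal et al. under the same hypotheses. It beats the trivial bound $1/(1-\gamma)$ whenever $d^*(\tilde x_y,y)<1$, whereas the original needs $d^*(\tilde x_y,y)<1/(1+\gamma)$.

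## 4 A Fork with a Trap: A Case Study

**Task Description.** There are two actions, $a_0$ and $a_1$. The source MDP has one state $x$, where $a_0$ earns reward $1$ and $a_1$ earns $0$. The transferred policy therefore always plays $a_0$. The target MDP has four states and a parameter $p\in(0,1]$ (Table 1). In each state the listed action earns $1$ and the other earns $0$, so the listed actions form the unique optimal policy.

| State | Rewarded action | Transitions | $d^*(x,\cdot)$ | Discounted error of $\tilde\pi$ |
|---|---|---|---|---|
| $y_0$ (start) | $a_0$ | either action: $y_1$ with probability $p$, otherwise $y_2$ | $\gamma p$ | $\gamma p/(1-\gamma)$ |
| $y_1$ (fork) | $a_1$ | $a_1$ leads to $y_2$, and $a_0$ to $y_3$ | $1$ | $1/(1-\gamma)$ |
| $y_2$ (safe) | $a_0$ | absorbing | $0$ | $0$ |
| $y_3$ (trap) | $a_1$ | absorbing | $1/(1-\gamma)$ | $1/(1-\gamma)$ |

*Table 1: With $\mathrm{Dist}=TV$, Theorem 1 holds with equality at every state.*

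**The constant is optimal.** Write $d_i=d^*(x,y_i)$. Since $\mathcal X$ is a single point, Equation 1 reads
$$
d_2=\gamma d_2,\qquad d_3=1+\gamma d_3,\qquad d_1=1+\gamma d_2,\qquad d_0=\gamma\big(p\,d_1+(1-p)\,d_2\big),
$$
which gives the fourth column. The policy $\tilde\pi$ errs at every step from $y_1$ or $y_3$, and never from $y_2$. From $y_0$ it acts correctly once and then reaches $y_1$ with probability $p$. This gives the last column. Hence no constant below $1/(1-\gamma)$ is valid. For $\gamma>0$, taking $p$ small shows that this remains so at arbitrarily small distances.

**Effect of truncation.** Without truncation, the one-step inequality of our proof (Equation A.2) would read $1\ge(1-\gamma)+\gamma/(1-\gamma)$ at $y_1$. This is false for every $\gamma\in(0,1)$.

**Effect of the choice of Dist.** Taking $\mathrm{Dist}=\varepsilon\,TV$ multiplies $d^*$ by $\varepsilon$ and leaves the error unchanged. For $0<\varepsilon<1/(1+\gamma)$, even the original bound then fails at $y_1$. The hypothesis $\mathrm{Dist}\ge TV$ therefore cannot simply be dropped from either theorem.

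## 5 Related Work

PSM descends from bisimulation metrics (Ferns et al., 2004; Castro, 2020), which Castro & Precup (2010) used for policy transfer. Tao et al. (2025) give further transfer bounds of that kind, relating worst-case regret to a worst-case reward-based distance. The closest work to ours is Agarwal et al. (2021), to whom the metric and the transfer theorem are due. The two elementary estimates in Appendix A are counterparts of their Lemmas 3 and 2. Those lemmas concern the $n$-step error, and Lemma 3 must assume the desired bound for that error. Our estimates concern the explicit function $g$, which lies below $d^*$ by definition. This choice of $g$ is what shortens the proof. The better constant comes from using the one-sided form of $TV$, which would also remove a factor of $2$ from their Lemma 2.

Compounding errors are well studied in imitation learning, and our example adapts the familiar construction in which one mistake is unrecoverable (Ross & Bagnell, 2010; Xu et al., 2020). One could also derive Theorem 1 from a perturbation bound for discounted state distributions (Achiam et al., 2017, Lemma 3; Xu et al., 2020, Lemma 4). That route needs two separate arguments: a proof of the perturbation bound, and an unrolling of Equation 1 along optimal trajectories. Truncation lets us follow a single Markov chain and sum once. In a related spirit, Lobel & Parr (2024) sharpen the simulation lemma by not overcounting compounded probability errors.

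The final telescoping step is the standard drift argument for Markov chains (Meyn & Tweedie, 1993, Chapter 14). We write it out in full, so the proof relies on no cited result.

## 6 Conclusion

The transfer guarantee for PSM follows from one observation: the nearest-neighbour distance, truncated at one, satisfies a Bellman inequality for the transferred policy. The resulting proof needs no auxiliary lemmas or transport duality, and it gives the best possible constant.

## References

- J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017. arXiv:1705.10528.
- R. Agarwal, M. C. Machado, P. S. Castro, and M. G. Bellemare. Contrastive behavioral similarity embeddings for generalization in reinforcement learning. *ICLR*, 2021. arXiv:2101.05265.
- P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020. arXiv:1911.09291.
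- P. S. Castro and D. Precup. Using bisimulation for policy transfer in MDPs. *AAAI*, 2010.
- N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024.
- S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Z. Tao, W. Xu, and X. You. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. *NeurIPS*, 2025. arXiv:2509.18714.
- T. Xu, Z. Li, and Y. Yu. Error bounds of imitating policies and environments. *NeurIPS*, 2020. arXiv:2010.11876.

# Appendix

## A Proofs

We use three functions on $\mathcal Y$, each with values in $[0,1]$:

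- $c(y)=TV\big(\tilde\pi(y),\pi^*(y)\big)$ is the one-step error.
- $g(y)=\min\{1,d^*(\tilde x_y,y)\}$ is the truncated distance.
- $P^\pi g(y)=\sum_a\pi(a\,|\,y)\sum_{y'}P(y'\,|\,y,a)\,g(y')$ is its next-step expectation under $\pi$.

**Theorem 1** (restated). *For every $y\in\mathcal Y$,* $\ (1-\gamma)\,\mathbb E\big[\sum_{t\ge0}\gamma^t c(Y^t_y)\big]\le g(y)$.

*Proof.* For every $y\in\mathcal Y$,
$$
d^*(\tilde x_y,y)\ \ge\ c(y)+\gamma P^{\pi^*}g(y)\ \ge\ (1-\gamma)\,c(y)+\gamma P^{\tilde\pi}g(y). \tag{A.1}
$$
The first inequality comes from Equation 1. Its $\mathrm{Dist}$ term is at least $c(y)$, and every coupling in its $\mathcal W_1$ term costs at least $P^{\pi^*}g(y)$, because $d^*(x',y')\ge g(y')$ for all $x'\in\mathcal X$ and $y'\in\mathcal Y$. The second holds because $0\le g\le1$ gives $P^{\tilde\pi}g(y)-P^{\pi^*}g(y)\le\sum_a\big(\tilde\pi(a\,|\,y)-\pi^*(a\,|\,y)\big)^+=c(y)$.

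The right-hand side of (A.1) is a convex combination of numbers in $[0,1]$, so it is also at most $1$. Hence
$$
g(y)\ \ge\ (1-\gamma)\,c(y)+\gamma P^{\tilde\pi}g(y). \tag{A.2}
$$
Applying (A.2) at $Y^t_y$, taking expectations and summing, we obtain
$$
(1-\gamma)\sum_{t<n}\gamma^t\,\mathbb E\,c(Y^t_y)\ \le\ \sum_{t<n}\Big(\gamma^t\,\mathbb E\,g(Y^t_y)-\gamma^{t+1}\,\mathbb E\,g(Y^{t+1}_y)\Big)\ =\ g(y)-\gamma^n\,\mathbb E\,g(Y^n_y)\ \le\ g(y).
$$
Since $c\ge0$, letting $n\to\infty$ proves the theorem. $\qquad\blacksquare$
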